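# A Short Proof of Topology Recovery by Matrix Decomposition in Linear Dynamical Systems with Latent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the reconstruction theorem of Veedu, Doddi and Salapaka for linear dynamical networks with latent nodes. In that theorem, a convex program splits the inverse power spectral density matrix (IPSDM) of the observed nodes, or its imaginary part, into a sparse and a low-rank matrix, and the network is read from their supports. We prove exactness of the convex program with one explicit test matrix and no dual certificate, under a weaker hypothesis and for more penalties. The support of the low-rank part is found by asking when two complex numbers are collinear. One assertion of the original work is false as stated, namely that its final pruning step always returns the exact topology. We give a necessary and sufficient condition for that step, and show that no other rule can succeed under the original hypotheses alone. We also give a sign test that needs no such condition when the complex IPSDM is decomposed.

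## I. Introduction

The interconnections of a power grid, a thermal network or a biological system often have to be inferred from passive measurements at some of its nodes. An unmeasured node correlates the nodes around it, and these correlations must be told apart from direct links.

When all nodes are measured, Materassi and Salapaka [2] showed that the support of the IPSDM gives the moral graph. Talukdar et al. [3] used phase information to remove its spurious edges. With latent nodes, the IPSDM is a sparse matrix plus a low-rank matrix, a structure used for autoregressive models in [4]. Veedu, Doddi and Salapaka [1] combined these ideas. Their main result is a chain of three statements:

1. A convex program recovers the two components [1, Proposition 2, Lemma 4].
2. The components give the observed moral graph and the Markov blankets of the hidden nodes [1, Theorems 1–3].
3. Under a phase assumption, they give the topology [1, Theorems 4–5, Algorithm 3].

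The first statement is proved in [1] by the method of Chandrasekaran et al. [5]. One shows that two tangent spaces are transverse, proves that a dual certificate implies uniqueness, constructs the certificate, and bounds it through coupled inequalities. Hsu et al. [6] also use certificates, under different incoherence conditions. So do Ong and Lustig [7], who improved the constant $1/6$ of [5] to $1/4$ on a different interval of penalties. For the other two statements, [1] expands each low-rank entry into nine products, lists eleven path patterns, and treats four cases. It assumes that the products do not cancel.

The contributions of this article are as follows.

- The convex program is analyzed by one direct comparison of objective values. The resulting interval of penalties contains those of both [1] and [7].
- The low-rank entries are kept in factored form. This removes the enumeration of paths and proves the non-cancellation that [1] assumes.
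- Every numbered proposition, lemma and theorem in the chain is obtained at full strength. The accompanying claim that Algorithm 3 of [1] is always exact is disproved and corrected.

No result of [1]–[7] is used in the proofs. The finite-sample bounds of [1] are independent of this chain and are not treated.

Section II concerns matrix decomposition, and Section III describes the model. Section IV recovers the moral graph and the Markov blankets, Section V recovers the topology, and Section VI concludes. Proofs are in the Appendix.

*Notations:* We write $j=\sqrt{-1}$ and $\langle A,B\rangle=\Re\operatorname{tr}(A^*B)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_2$ is the spectral or Euclidean norm, and $\|\cdot\|_*$ is the nuclear norm. For a Hermitian or skew symmetric $A$, the undirected graph $\Gamma(A)$ joins $i\ne k$ when $A_{ik}\neq0$.

## II. Sparse plus Low-Rank Decomposition without a Dual Certificate

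### A. The Convex Program and the Tangent Spaces

Let $\mathbb X$ be the space of $n\times n$ real skew symmetric matrices, or the space of $n\times n$ complex Hermitian matrices. Given $C=\tilde S+\tilde L$ with $\tilde S,\tilde L\in\mathbb X$, consider

$$
\min_{S,L\in\mathbb X}\ \gamma\|S\|_1+\|L\|_*\quad\text{subject to}\quad S+L=C. \tag{1}
$$

Let $\tilde L=U\Sigma V^*$ be a compact singular value decomposition, and put $P=UU^*$ and $Q=I-P$. Define

$$
\Omega=\{Z\in\mathbb X:\operatorname{supp}Z\subseteq\operatorname{supp}\tilde S\},\qquad T=\{E\in\mathbb X:QEQ=0\}.
$$

In the skew symmetric case these are the tangent spaces of [1]. Indeed, every $UX^T-XU^T$ lies in $T$, and every $E\in T$ has this form with $X=-(I-P/2)EU$.

Let $\mu,\xi>0$ be any constants such that

$$
\|Z\|_2\le\mu\|Z\|_\infty\ \ (Z\in\Omega),\qquad \|E\|_\infty\le\xi\|E\|_2\ \ (E\in T). \tag{2}
$$

The best such constants are the $\mu(\tilde S)$ and $\xi(\tilde L)$ of [1].

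### B. Sufficient Conditions for Exact Recovery

**Theorem 1.** *If $\mu\xi<1/4$, then $(\tilde S,\tilde L)$ is the unique solution of (1) for every $\gamma$ in the nonempty interval*

$$
\frac{\xi}{1-2\mu\xi}<\gamma<\frac{1-2\mu\xi}{\mu}. \tag{3}
$$

*Proof:* See Appendix A. ∎

Let $\deg_{\max}(\tilde S)$ be the largest number of nonzero entries in a row of $\tilde S$, and let $\operatorname{inc}(\tilde L)=\max_i\|Pe_i\|_2$.

**Corollary 1.** *The inequalities (2) hold with $\mu=\deg_{\max}(\tilde S)$ and $\xi=2\operatorname{inc}(\tilde L)$. Hence Theorem 1 applies when $\deg_{\max}(\tilde S)\operatorname{inc}(\tilde L)<1/8$.*

*Proof:* The spectral norm of a matrix in $\mathbb X$ is at most its largest absolute row sum. For $E\in T$ we have $E=PE+QEP$, so $|E_{ik}|\le(\|Pe_i\|_2+\|Pe_k\|_2)\|E\|_2$. ∎

**Remark 1.** Proposition 2 of [1] assumes $\mu\xi<1/6$ and $\xi/(1-4\mu\xi)<\gamma<(1-3\mu\xi)/\mu$. This is a special case of Theorem 1, and Corollary 1 then gives [1, Lemma 4]. The interval $2\xi<\gamma<1/(2\mu)$ of [7, Theorem V.1] also lies inside (3).

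**Remark 2.** Since $\|N\|_*\le\|N\|_1\le n\|N\|_*$, the triangle inequality shows that the solution is $(C,0)$ for $\gamma<1/n$ and $(0,C)$ for $\gamma>1$. Together with (3), these are the three intervals of constancy used in [1, Proposition 3] to select $\gamma$.

## III. Linear Dynamical Systems

Consider the model $x=Hx+e$ on a node set $\mathcal V=\mathcal V_o\cup\mathcal V_h$, with $n_o$ observed and $n_h$ hidden nodes. The transfer matrix $H$ has zero diagonal, and the noises are wide sense stationary and mutually uncorrelated.

As in the algorithms of [1], all quantities are evaluated at one point $z$ of the unit circle. We assume that $I-H$ is invertible and that $\Phi_e^{-1}=\operatorname{diag}(w_i)$ with $w_i>0$. The IPSDM of all the nodes is $K=(I-H)^*\Phi_e^{-1}(I-H)$, so

$$
K_{ik}=w_i\delta_{ik}-w_iH_{ik}-w_k\overline{H_{ki}}+\sum_{m\in\mathcal V}w_m\overline{H_{mi}}H_{mk}. \tag{4}
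$$

### A. Graphical Representation

The directed graph $\mathcal G$ has an edge $i\to k$ when $H_{ki}\ne0$. Then $i$ is a *parent* of $k$, and $k$ is a *child* of $i$. Distinct nodes with a common child are *spouses*. The topology $top(\mathcal G)$ is obtained by forgetting directions, and the moral graph $kin(\mathcal G)$ also joins spouses. We write $\mathcal G_o$ for the subgraph induced on $\mathcal V_o$.

The *Markov blanket* $M_\ell$ of a node $\ell$ consists of its parents, children and spouses. Two subsets of it will matter:

- $A_\ell$, the *strict parents*, are the parents that are neither children nor spouses of $\ell$.
- $B_\ell$, the *strict spouses*, are the spouses that are neither parents nor children of $\ell$.

The neighbors of $\ell$ in $top(\mathcal G)$ are therefore the nodes of $M_\ell\setminus B_\ell$.

### B. Generic Parameters

For a fixed graph, the parameters are the $w_i$ and the complex edge weights. *Almost always* means outside a Lebesgue null set of parameters. We use the standard fact that a real analytic function on a connected open set is either identically zero or nonzero almost everywhere.

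## IV. Reconstruction of the Observed Moral Graph and the Hidden Markov Blankets

### A. Structure of the Observed IPSDM

Partition the matrices into observed and hidden blocks. The Schur complement formula gives $\Phi_{oo}^{-1}=K_{oo}-K_{oh}K_{hh}^{-1}K_{ho}=S+L$, where

$$
S=(I-H_{oo})^*\Phi_{e_o}^{-1}(I-H_{oo}),\qquad L=H_{ho}^*\Phi_{e_h}^{-1}H_{ho}-K_{oh}K_{hh}^{-1}K_{ho}. \tag{5}
$$

These are the components used in [1], and visibly $\operatorname{rank}L\le2n_h$. Theorem 1 can be applied to the Hermitian pair $(S,L)$ or to the skew symmetric pair $(\Im S,\Im L)$.

### B. Reconstruction from the Supports

Assumptions are numbered as in [1].

**Assumption 1.** Each hidden node has an observed child and at least one other observed neighbor.

**Assumption 2.** Distinct hidden nodes are more than four hops apart in $top(\mathcal G)$.

**Assumption 3.** No edge weight is real at $z$.

Assumption 3 removes only a null set, so it will not be invoked. It is imposed on the whole circle in [1], but real filters cannot satisfy it at $z=\pm1$.

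**Theorem 2.**

*(a) $\Gamma(S)$ and $\Gamma(\Im S)$ are subgraphs of $kin(\mathcal G_o)$, and almost always both equal it.*

*(b) Under Assumption 2, the blankets of the hidden nodes are disjoint subsets of $\mathcal V_o$. Moreover, $L_{ik}\ne0$ only if $i$ and $k$ lie in the same blanket.*

*(c) Under Assumptions 1 and 2, almost always these blankets are exactly the connected components of $\Gamma(L)$ that have at least two nodes. The same holds for $\Gamma(\Im L)$.*

*Proof:* See Appendix B. ∎

**Remark 3.** Counting edges in (a), together with the rank bound, gives [1, Theorem 1]. The eleven patterns of [1, Definition 1] list the ways in which two nodes can lie in one blanket, once the last arrow of $g_{11}$ is directed into the common child. Thus (b) and (c) give [1, Theorems 2 and 3]. They also show that counting components gives $n_h$.

## V. Exact Topology Reconstruction

### A. Removal of Spouse Edges

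**Assumption 4.** All edges entering a node have the same phase. That is, $H_{ki}=r_{ki}e^{j\theta_k}$, with $r_{ki}>0$ on edges and $r_{ki}=0$ otherwise.

Under this assumption, "almost always" refers to the parameters $(w,r,\theta)$.

**Theorem 3.** *Let Assumption 4 hold.*

*(a) $\Gamma(\Im S)$ is a subgraph of $top(\mathcal G_o)$, and almost always equals it.*

*(b) Under Assumptions 1 and 2, the following holds almost always for each hidden node $\ell$. Two distinct nodes of $M_\ell$ are nonadjacent in $\Gamma(\Im L)$ if and only if both lie in $A_\ell$ or both lie in $B_\ell$. The conclusion of Theorem 2(c) also holds.*

*Proof:* See Appendix B. ∎

**Remark 4.** Part (a) is [1, Theorem 4]. By (b), a child of $\ell$ has the largest possible degree, $|M_\ell|-1$. Some node of $M_\ell$ has smaller degree exactly when $|A_\ell|\ge2$ or $|B_\ell|\ge2$. This is [1, Theorem 5], whose graph is formed from $\Im L$ as in its proof.

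### B. Neighbors of the Hidden Nodes

**Assumption 5.** No hidden node has exactly one strict spouse.

Let $F_\ell$ be the set of nodes of $M_\ell$ that have maximum degree in $\Gamma(\Im L)$. Algorithm 3 of [1] joins $\ell$ to

$$
F_\ell\cup\{i\in M_\ell:\ i\text{ has no neighbor in }F_\ell\text{ in the graph }\Gamma(\Im S)\}. \tag{6}
$$

Its correctness depends on the following property of $\mathcal G$.

**Condition (C).** If a hidden node $\ell$ has $|A_\ell|\ge2$, then no edge joins $A_\ell$ to $M_\ell\setminus(A_\ell\cup B_\ell)$.

This holds for bi-directed networks, for networks with no triangle through a hidden node, and for the network simulated in [1].

**Theorem 4.** *Under Assumptions 1, 2, 4 and 5, the following hold almost always.*

*(a) The neighbors of each hidden node $\ell$ are the nodes of $F_\ell\cup\{i\in M_\ell:L_{ii}>0\}$.*

*(b) Rule (6) creates no false edge. It finds all neighbors of all hidden nodes if and only if (C) holds.*

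*Proof:* See Appendix C. ∎

Theorems 1, 3 and 4 together give the reconstruction theorem.

**Corollary 2.** *Under Assumptions 1, 2, 4 and 5, the following hold almost always, with $\gamma$ chosen in (3).*

*(a) If $(\Im S,\Im L)$ satisfies $\mu\xi<1/4$, then solving (1) for $C=\Im\Phi_{oo}^{-1}$ yields $top(\mathcal G_o)$, the number of hidden nodes, and their blankets. Rule (6) then yields $top(\mathcal G)$ if and only if (C) holds.*

*(b) If $(S,L)$ satisfies $\mu\xi<1/4$, then solving (1) for $C=\Phi_{oo}^{-1}$ yields $top(\mathcal G)$, whether or not (C) holds.*

### C. A Limit on Identifiability

In [1], exact recovery from the imaginary parts is asserted without (C). Theorem 4(b) shows that rule (6) does not achieve this. No other rule does, even with access to the real part.

**Proposition 1.** *There are two graphs with different topologies, both satisfying Assumptions 1, 2 and 5, with the following property. Among systems that satisfy Assumptions 3 and 4 and $\deg_{\max}(\Im S)\operatorname{inc}(\Im L)<1/12$, no function of $\Phi_{oo}(z)$ returns the topology almost always on both graphs.*

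*Proof:* See Appendix D. ∎

This proposition is not used in proving Theorems 1–4.

## VI. Conclusions

The reconstruction results of [1] follow from one test matrix for the nuclear norm and one factored formula for the entries of $L$. The same arguments enlarge the range of penalties, cover Hermitian matrices, and prove generic non-cancellation. They also locate the one ambiguity left by the original hypotheses, which is between strict parents and strict spouses. Either Condition (C) or the sign of the diagonal of $L$ resolves it.

## Appendix

### A. Proof of Theorem 1

We compare objective values along a feasible perturbation, as in the null space arguments of sparse recovery [8]. The test matrix is a nuclear norm subgradient of the usual form [5]. Its free block is built from the signs of the perturbation on the *sparse* support.

Every other feasible pair is $(\tilde S+N,\tilde L-N)$ with $0\ne N\in\mathbb X$. Put $Z_{ik}=N_{ik}/|N_{ik}|$ where $\tilde S_{ik}N_{ik}\neq0$, and $Z_{ik}=0$ elsewhere. Then $Z\in\Omega$, so $\|Z\|_2\le\mu$. Let

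$$
a=\langle Z,N\rangle=\sum_{(i,k)\in\operatorname{supp}\tilde S}|N_{ik}|\le\|N\|_1 .
$$

The triangle inequality on the support of $\tilde S$ gives

$$
\|\tilde S+N\|_1\ge\|\tilde S\|_1+\|N\|_1-2a. \tag{7}
$$

Set

$$
\tau=\min(2\gamma,1/\mu),\qquad W=UV^*-\tau QZQ,\qquad E=W+\tau Z.
$$

Since $\tilde L^*=\pm\tilde L$, the matrices $U$ and $V$ have the same range, and the polar factor $UV^*$ lies in $\mathbb X$. The two terms of $W$ act on orthogonal subspaces, so $\|W\|_2\le1$ and $\langle W,\tilde L\rangle=\|\tilde L\|_*$. Also $QEQ=0$, so $E\in T$, and (2) gives $\|E\|_\infty\le\xi(1+\tau\mu)$. Therefore

$$
\begin{aligned}
\|\tilde L-N\|_*\ge\langle W,\tilde L-N\rangle&=\|\tilde L\|_*+\tau a-\langle E,N\rangle\\
&\ge\|\tilde L\|_*+\tau a-\xi(1+\tau\mu)\|N\|_1 .
\end{aligned}\tag{8}
$$

Add $\gamma$ times (7) to (8), and use $\tau\le2\gamma$ and $a\le\|N\|_1$. The objective increases by at least

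$$
\big(\tau-\gamma-\xi(1+\tau\mu)\big)\|N\|_1 .
$$

The coefficient is $\gamma(1-2\mu\xi)-\xi$ if $\tau=2\gamma$, and $(1-2\mu\xi)/\mu-\gamma$ if $\tau=1/\mu$. Both are positive by (3). Finally, (3) contains $1/(2\mu)$ when $\mu\xi<1/4$. ∎

### B. Proofs of Theorems 2 and 3

*The sparse part.* This step is the computation of [2], [3]. The entry $S_{ik}$ is given by (4) with the sum restricted to $m\in\mathcal V_o$. For $i\ne k$, each nonzero term comes from an edge between $i$ and $k$ or from a common observed child.

If such a term exists, set all edge weights not occurring in it to zero. The remaining term can be made nonreal, so $\Im S_{ik}$ is a nonzero polynomial. This proves Theorem 2(a).

Under Assumption 4 the sum in (4) is real, and

$$
\Im S_{ik}=w_kr_{ki}\sin\theta_k-w_ir_{ik}\sin\theta_i .
$$

This vanishes identically exactly when $r_{ik}=r_{ki}=0$, which proves Theorem 3(a).

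*The blocks of $L$.* Every node of $M_\ell$ is within two hops of $\ell$. By Assumption 2, the blankets of the hidden nodes are therefore disjoint and contain no hidden node. By (4), row $\ell$ of $K$ is supported on $M_\ell\cup\{\ell\}$, so $K_{hh}$ is diagonal. Hence (5) shows that $L$ vanishes outside the blocks $M_\ell\times M_\ell$, which proves Theorem 2(b).

On such a block,

$$
L_{ik}=w_\ell\overline{H_{\ell i}}H_{\ell k}-\frac{\overline{u_i}\,u_k}{K_{\ell\ell}},\qquad u_i:=K_{\ell i}. \tag{9}
$$

This is the expression that [1] goes on to expand. It is real analytic in all the parameters, because $K_{\ell\ell}\ge w_\ell>0$.

*The edges within a block.* Under Assumption 4 the first term of (9) is real. Thus $\Im L_{ik}=0$ exactly when $\Im(\overline{u_i}u_k)=0$, that is, when $u_i$ and $u_k$ lie on one line through the origin. By (4),

$$
u_i=b_i-p_ie^{j\theta_\ell}-q_ie^{-j\theta_i}, \tag{10}
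$$

where $b_i=\sum_mw_mr_{m\ell}r_{mi}$, $p_i=w_\ell r_{\ell i}$ and $q_i=w_ir_{i\ell}$. These three numbers are nonnegative. They are positive exactly when $i$ is, respectively, a spouse, a parent or a child of $\ell$. Take distinct $i,k\in M_\ell$.

- Suppose one of them, say $i$, is a child. At $\theta_\ell=\theta_k=\pi$ and $\theta_i=\pi/2$ we have $u_k>0$ and $\Im u_i=q_i>0$. Hence $\Im L_{ik}$ is not identically zero.
- Suppose neither is a child. Then $\Im(\overline{u_i}u_k)=(p_ib_k-b_ip_k)\sin\theta_\ell$. The weights $r_{\ell i}$ and $r_{\ell k}$ do not occur in $b_i$ or $b_k$, so this vanishes identically exactly when $p_ib_k=b_ip_k=0$. Neither $(p_i,b_i)$ nor $(p_k,b_k)$ is zero, so this means $b_i=b_k=0$ or $p_i=p_k=0$. Equivalently, $i,k\in A_\ell$ or $i,k\in B_\ell$.

This proves the adjacency statement in Theorem 3(b).

*Connectivity.* By Assumption 1, $M_\ell$ contains a child $i$ and at least one other node. By the first case above, $\Im L_{ik}$ is not identically zero for any $k\in M_\ell\setminus\{i\}$. This holds on the family of Assumption 4, and hence on the unrestricted family that contains it. In either family, $M_\ell$ is therefore almost always connected in $\Gamma(\Im L)$, and so also in $\Gamma(L)$. With Theorem 2(b), this proves Theorem 2(c) and the rest of Theorem 3(b). ∎

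### C. Proof of Theorem 4

By Theorem 3(b) and Assumption 5,

$$
F_\ell=\begin{cases}M_\ell\setminus B_\ell,&|A_\ell|\le1,\\ M_\ell\setminus(A_\ell\cup B_\ell),&|A_\ell|\ge2.\end{cases} \tag{11}
$$

Since $\ell$ has a child, (4) gives $K_{\ell\ell}>w_\ell$. By (9) and (10),

$$
L_{ii}=p_i^2\Big(\frac1{w_\ell}-\frac1{K_{\ell\ell}}\Big)>0\quad(i\in A_\ell),\qquad L_{ii}=-\frac{b_i^2}{K_{\ell\ell}}<0\quad(i\in B_\ell).
$$

The set in (a) is therefore $M_\ell\setminus B_\ell$, as required.

For (b), recall that $\Gamma(\Im S)=top(\mathcal G_o)$. Each strict spouse is adjacent to a child of $\ell$, and all children lie in $F_\ell$. So (6) excludes $B_\ell$. The neighbors it misses are exactly the nodes of $A_\ell\setminus F_\ell$ that are adjacent to $F_\ell$. By (11), there are none if and only if (C) holds. ∎

### D. Proof of Proposition 1

*The graphs.* Take one hidden node $\ell$ and observed nodes $s_1,s_2,c,d_1,\dots,d_{2\nu}$, with $\nu=625$. Both graphs contain the edges

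$$
\ell\to c,\qquad c\to\ell,\qquad c\to s_1,\qquad c\to s_2,\qquad \ell\to d_k\ \ (1\le k\le2\nu).
$$

In addition, $\mathcal G_1$ has $s_1\to c$ and $s_2\to c$, while $\mathcal G_2$ has $s_1\to\ell$ and $s_2\to\ell$. Thus $s_1,s_2$ are strict spouses of $\ell$ in $\mathcal G_1$ and strict parents in $\mathcal G_2$. Assumptions 1, 2 and 5 hold for both graphs.

*Systems with equal spectra.* We use the freedom in factoring $K$, as is done for cyclic Gaussian models in [9]. An invertible matrix $R$ with nonzero diagonal defines a system with $K=R^*R$, through $w_k=|R_{kk}|^2$ and $H_{ki}=-R_{ki}/R_{kk}$ for $i\ne k$. The system determines $R$ up to a unit factor in each row. Assumption 4 says that the nonzero off-diagonal entries of each row share a phase.

Order the nodes as $(\ell,s_1,s_2\mid c\mid d_1,\dots,d_{2\nu})$, and let

$$
R(\zeta)=\begin{bmatrix}D&D^{-1}(g-\zeta v)&0\\ v^T&\zeta&0\\ fe_1^T&0&\Delta\end{bmatrix}.
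$$

Here $D$ and $\Delta$ are positive diagonal matrices, $v\in\mathbb R_{>0}^3$, $g\in\mathbb C^3$ and $f\in\mathbb C^{2\nu}$. The only entry of $R^*R$ that depends on $\zeta$ is

$$
\kappa=\|D^{-1}(g-\zeta v)\|_2^2+|\zeta|^2. \tag{12}
$$

Let $y=(D,\Delta,v,g,f,\kappa)$ range over a small neighborhood of the point $y_0$ given by

$$
D=I,\quad\Delta=I,\quad v=(1,1,1)^T,\quad g=0,\quad\kappa=4,
$$

with $\nu$ entries of $f$ equal to $1$ and $\nu$ equal to $j$. For each prescribed $\arg\zeta$, equation (12) is a quadratic in $|\zeta|$ with negative constant term. Its unique positive root is smooth in the data and close to $1$. At $y_0$ we have $\det R=4\zeta\ne0$.

For an angle $\phi$, define two systems:

1. Take $R(\zeta)$ with $\arg\zeta=\phi$. This system has graph $\mathcal G_1$.
2. Take $R(\zeta)$ with $\zeta>0$, exchange rows $\ell$ and $c$, and multiply column $\ell$ by $e^{j\phi}$. This system has graph $\mathcal G_2$.

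Both satisfy Assumption 4. Their matrices $K$ differ only by a unit rescaling of the hidden coordinate, so they have the same $\Phi_{oo}=[K^{-1}]_{oo}$.

*Incoherence.* In both systems $\deg_{\max}(\Im S)\le2$, by Theorem 3(a). By (9), $\Im L$ is common to both and depends only on $y$. At $y_0$, the first system has $u=(1,1,0,\overline f)$. The vectors $\Re u$ and $\Im u$ span the range of $\Im L$, and they are constant on disjoint supports of sizes $\nu+2$ and $\nu$. Hence $\operatorname{inc}(\Im L)=1/25$. Since $2/25<1/12$, the required inequality holds for all $y$ near $y_0$.

*Null sets.* In either construction, $(y,\phi)$ can be recovered smoothly from the system. Rotate the row with three off-diagonal entries so that these are positive. Its diagonal entry then has phase $\phi$. In the second construction, undo the column factor and the exchange. Finally, rotate the other rows so that their diagonal entries are positive, and read off $y$.

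The space of pairs $(y,\phi)$ and both parameter spaces have dimension $14+6\nu$. Null sets of systems therefore correspond to null sets of pairs. If one function of $\Phi_{oo}$ were almost always correct on both graphs, some pair would give two systems satisfying Assumption 3 on which it is correct. These systems have the same $\Phi_{oo}$ and different topologies, a contradiction. ∎

**Remark 5.** For nonreal $z$, these systems come from well-posed models with real filters. On the half circle containing $z$, choose a continuous complex function $\chi$ with $\chi(z)=1$ and $\chi(\pm1)=0$ that avoids the finitely many zeros of $t\mapsto\det(I-tH(z))$. Extend $\chi e^{j\theta_k}$ by conjugate symmetry. Approximate it uniformly by a real Laurent polynomial $\eta_k$ with the same value at $z$. For close enough approximations, the filters $r_{ki}\eta_k$ make $I-H$ invertible on the whole circle.

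## References

[1] M. S. Veedu, H. Doddi and M. V. Salapaka, "Topology learning of linear dynamical systems with latent nodes using matrix decomposition," arXiv:1912.07152.

[2] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[3] S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka, "Physics informed topology learning in networks of linear dynamical systems," arXiv:1809.10535.

[4] M. Zorzi and R. Sepulchre, "AR identification of latent-variable graphical models," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[5] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optimization*, vol. 21, 2011; arXiv:0906.2220.

[6] D. Hsu, S. M. Kakade and T. Zhang, "Robust matrix decomposition with outliers," arXiv:1011.1518.

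[7] F. Ong and M. Lustig, "Beyond low rank + sparse: Multi-scale low rank matrix decomposition," arXiv:1507.08751.

[8] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Information Theory*, vol. 47, 2001.

[9] A. Ghassami, A. Yang, N. Kiyavash and K. Zhang, "Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs," *Proc. ICML*, 2020.
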